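# Sharp complexity exponents for Riemannian trust-region methods on smooth functions with compact level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Riemannian trust-region method is known to reach gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, like steepest descent. We determine the sharp exponent for a fixed $C^\infty$ cost function on a compact level set, with exact Hessians and no assumption on the critical points. With truncated conjugate gradients and the usual stopping criterion of parameter $\theta>0$, the unmodified method needs at most $\varepsilon^{-\alpha-o(1)}$ iterations, where $\alpha=\min\{(1+\theta)/2,\,2/3\}$. The exponent is $1/2$ if the subproblems are solved exactly, or if a simple guard is added to the inner iteration. In every dimension $d\ge4$, these exponents cannot be lowered in the worst case over starting points. The constants depend on the function and on the dimension.

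**Key words.** Optimization on manifolds, trust-region, truncated conjugate-gradient, worst-case complexity, degenerate critical points, quantitative Sard theorem.

## 1 Introduction

Many matrix problems amount to minimizing a smooth function on a compact manifold. Absil, Baker and Gallivan [ABG04] introduced the Riemannian trust-region method for such problems. They established global convergence to stationary points, and local convergence of order $\min\{1+\theta,2\}$ to nondegenerate minimizers, where $\theta$ governs the truncation of the inner iteration. This leaves open how much the Hessian helps when nothing is assumed about the critical points.

The classical worst-case theory suggests that it does not help. The method reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [GST08, BAC19], and Newton's method can be as slow as steepest descent [CGT10]. Cubic regularization and modified trust-region schemes achieve $O(\varepsilon^{-3/2})$ [NP06, CRS17, ABBC21], which is the optimal dimension-free bound for Lipschitz Hessians [CDHS20]. Gratton, Sim and Toint [GST24] replace $O$ by $o$ for a fixed function, and ask whether more is true for specific methods. However, the examples in [CGT10, CDHS20] use iterates that travel arbitrarily far, or a dimension that grows with $1/\varepsilon$.

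Faster rates are known under structural assumptions. For trust-region methods, these include the strict saddle property [GR24] and the Polyak–Łojasiewicz inequality [RB25]. Josz [Jos23] obtains $o(\varepsilon^{-1})$ for the gradient method on definable functions with bounded gradient trajectories. Zhou, Wang and Liang [ZWL18] analyze cubic regularization under a Łojasiewicz inequality. A general smooth function has none of these properties.

We show that for every $C^\infty$ function on a compact level set, the exponent $2$ for the algorithm of [ABG04] can be replaced by any number larger than
$$\min\{(1+\theta)/2,\ 2/3\},$$
uniformly in the starting point. We assume exact Hessians and a positive acceptance threshold. The exponent is sharp in dimension at least four. Thus the parameter that improves the local order worsens the global exponent. A guard that costs no Hessian-vector product removes this conflict: it gives exponent $1/2$, as do exact subproblem solutions, and keeps the local order. By comparison, truncation after a fixed number $J<d$ of inner steps has exponent $1$.

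The proofs start from Yomdin's theorem [Yom83] that a smooth function takes few values at points where its gradient is small. Applied directly, it only gives exponent $1$. To go below $1$, we show that a long step with a small predicted decrease reveals a nearby point where the *model* gradient is small. We also extend Yomdin's theorem to a condition on the model gradient. The lower bound for the standard method comes from a cubic polynomial on which the conjugate-gradient iteration recreates a large gradient at every step.

The results concern exact arithmetic and first-order stationarity. They are not dimension-free, and our constants can grow exponentially with the dimension.

Section 2 recalls the method and proves the covering estimate. Section 3 treats the inner iteration. Upper bounds are proved in Section 4 and applied in Section 5. Matching examples are built in Section 6, and Section 7 concludes.

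## 2 General theory

Let $M$ be a $C^\infty$ Riemannian manifold of dimension $d$. Let $R:TM\to M$ be a $C^\infty$ retraction, so that $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. Let $f:M\to\mathbb R$ be at least $C^3$, and fix a nonempty **compact** level set $\mathcal L=\{f\le\bar f\}$. The model at $x$ is
$$m_x(\eta)=f(x)+\langle\operatorname{grad}f(x),\eta\rangle+\tfrac12\langle H_x\eta,\eta\rangle,$$
where either $H_x=\operatorname{Hess}f(x)$ for all $x$, or $H_x=\operatorname{Hess}(f\circ R_x)(0)$ for all $x$. The two choices differ by $O(\|\operatorname{grad}f(x)\|)$. We write $g_k=\operatorname{grad}f(x_k)$, $\gamma_k=\|g_k\|$ and $H_k=H_{x_k}$.

**Algorithm 1 (RTR [ABG04])** *Fix $0<\Delta_0<\bar\Delta$ and $\rho'\in(0,\frac14)$, and let $x_0\in\mathcal L$. For $k=0,1,\dots$, as long as $g_k\ne0$:*

1. *Compute an approximate minimizer $\eta_k$ of $m_{x_k}$ subject to $\|\eta\|\le\Delta_k$.*
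2. *Set $P_k=m_{x_k}(0)-m_{x_k}(\eta_k)$ and $\rho_k=(f(x_k)-f(R_{x_k}\eta_k))/P_k$.*
3. *If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise keep the radius.*
4. *If $\rho_k>\rho'$, accept the step: $x_{k+1}=R_{x_k}\eta_k$. Otherwise reject it: $x_{k+1}=x_k$.*

We study the quantities
$$T(\varepsilon)=\sup_{x_0\in\mathcal L}\min\{k:\gamma_k\le\varepsilon\},\qquad N(\varepsilon)=\sup_{x_0\in\mathcal L}\#\{k:\gamma_k>\varepsilon\}.$$
The letters $c$ and $C$ denote positive constants independent of $x_0$, $k$ and $\varepsilon$. Throughout, $\varepsilon$ is sufficiently small and $\Lambda=\log(1/\varepsilon)$.

The set $\mathcal L'=\{R_x\eta:x\in\mathcal L,\ \|\eta\|\le\bar\Delta\}$ is compact. By Taylor's theorem there is $L\ge1$ with the following property. For $x\in\mathcal L$, $g=\operatorname{grad}f(x)$ and $\|\eta\|\le\bar\Delta$, we have $\|g\|\le L$, $\|H_x\|\le L$, and
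$$|f(R_x\eta)-m_x(\eta)|\le L\|\eta\|^2(\|g\|+\|\eta\|),\tag{1}$$
$$\|\operatorname{grad}f(R_x\eta)\|\le\|g+H_x\eta\|+L\|\eta\|(\|g\|+\|\eta\|).\tag{2}$$
Moreover, the least eigenvalues of $H_x$ and $H_{R_x\eta}$ differ by at most $L\|\eta\|$.

By the *polynomial case* we mean that $M$ is a compact smooth semialgebraic submanifold of some $\mathbb R^n$, $\mathcal L=M$, and $f$ is the restriction of a polynomial. In that case all constants depend on $f$ only through its degree and a bound on its coefficients.

**Definition 2.1** *For $\gamma,\sigma>0$, let $Z(\gamma,\sigma)$ be the set of $x\in\mathcal L'$ such that $\|\operatorname{grad}f(x)\|\le\gamma$ and, for some $w\in T_xM$,*
$$\|\operatorname{grad}f(x)+\operatorname{Hess}f(x)w\|+\gamma\|w\|\le\sigma.$$
*Let $V(\varepsilon)$ be the least integer such that, for all $\gamma>0$ and $\sigma\ge\varepsilon^2$, the set $f(Z(\gamma,\sigma))$ can be covered by $V(\varepsilon)$ intervals of length $\sigma$.*

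The set $Z(\sigma,\sigma)$ consists of the points of $\mathcal L'$ with gradient norm at most $\sigma$, which is Yomdin's setting. In general, the gradient on $Z(\gamma,\sigma)$ may be much larger than $\sigma$.

**Proposition 2.2 (covering estimate)** *If $f$ is $C^r$ for an integer $r\ge3$, then $V(\varepsilon)\le C\varepsilon^{-2d/(r-2)}$. In the polynomial case, $V(\varepsilon)\le C$.*

We use the following standard fact [YC04, Chap. 4]. *For a semialgebraic family of subsets of a fixed ball, there is a constant $C$ such that each member has at most $C$ connected components, and any two points of a component are joined within it by a piecewise $C^1$ path of length at most $C$.* The proof follows Yomdin's method, but applies this fact to a rescaled graph of the gradient.

*Proof.* Since $f$ is bounded on $\mathcal L'$, we may assume $\sigma\le1$. Since $Z(\gamma,\sigma)\subset Z(\sigma,\sigma)$ for $\gamma\le\sigma$, we may also assume $\sigma\le\gamma$. Then $\|w\|\le1$ in Definition 2.1.

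Cover $\mathcal L'$ by finitely many closed coordinate cubes. Subdivide them into at most $C\sigma^{-d/(r-2)}$ cubes of side at most $\sigma^{1/(r-2)}$. On a small cube $\Omega$, a Taylor polynomial $q$ of degree $r-1$ approximates $f$ within $C\sigma$ in the $C^2$ norm. The Riemannian and coordinate Hessians, as bilinear forms, differ by $O(\gamma)$ on $Z(\gamma,\sigma)$, and $\gamma\|w\|\le\sigma$. Hence, for a suitable constant $C_0$, the set $Z(\gamma,\sigma)\cap\Omega$ lies in the projection of
$$E=\Big\{(x,p)\in\Omega\times\mathbb R^d:\ \gamma p=\nabla q(x),\ |p|\le C_0,\ \exists w\ \ |\nabla q(x)+\nabla^2q(x)w|+\gamma|w|\le C_0\sigma\Big\}.$$
These sets lie in a fixed ball. They form a semialgebraic family, parametrized by $\Omega$, $\gamma$, $\sigma$ and the coefficients of $q$.

Along a path $(x(t),p(t))$ in $E$ we have $\gamma\dot p=\nabla^2q(x)\dot x$. At each $t$, with $w$ as in the definition of $E$,
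$$\frac{d}{dt}q(x)=\langle\nabla q+\nabla^2q\,w,\dot x\rangle-\gamma\langle w,\dot p\rangle .$$
The right-hand side is at most $C_0\sigma(|\dot x|+|\dot p|)$ in absolute value. So $q$, and hence $f$, varies by at most $C\sigma$ on each of the boundedly many components of $E$. Summing over the cubes proves the first claim.

In the polynomial case, use coordinate projections as charts. Then $f$ in coordinates already belongs to a fixed semialgebraic family, and we take $q=f$ without subdividing. ∎

We use $V$ through the following observation. Suppose that $\sigma\ge\varepsilon^2$, and that $n$ numbers lie within $C\sigma$ of $f(Z(\gamma,\sigma))$ and differ pairwise by at least $cQ$. Then
$$n\le CV(\varepsilon)(1+\sigma/Q).\tag{3}$$

## 3 Computing a trust-region step

We recall the inner iteration of Steihaug [Ste83] and Toint [Toi81], in the form used in [ABG04]. The outer index is omitted.

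**Algorithm 2 (tCG)** *Set $\eta^0=0$, $r_0=g$ and $\delta_0=-g$. For $j=0,1,\dots$:*

1. *If the stopping criterion holds, return $\eta^j$.*
2. *If $\langle\delta_j,H\delta_j\rangle\le0$, return the point $\eta^j+\tau\delta_j$ of norm $\Delta$ with the lower model value.*
3. *Set $a_j=\|r_j\|^2/\langle\delta_j,H\delta_j\rangle$. If $\|\eta^j+a_j\delta_j\|\ge\Delta$, return the point $\eta^j+\tau\delta_j$ of norm $\Delta$ with $\tau>0$.*
4. *Set $\eta^{j+1}=\eta^j+a_j\delta_j$, $r_{j+1}=g+H\eta^{j+1}$, $b_{j+1}=\|r_{j+1}\|^2/\|r_j\|^2$ and $\delta_{j+1}=-r_{j+1}+b_{j+1}\delta_j$.*

The usual stopping criterion, with $\theta>0$ and $\kappa\in(0,1)$, is
$$\|r_j\|\le\|g\|\min(\|g\|^\theta,\kappa).\tag{4}$$
We consider four solvers and attach an exponent $\alpha$ to each. The first two are those proposed in [ABG04].

| Solver | Step | $\alpha$ |
|---|---|---|
| fixed | tCG, stopped when $j=J$ or $r_j=0$, with $J\ge1$ | $1$ |
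| standard | tCG with criterion (4) | $\min\{(1+\theta)/2,\ 2/3\}$ |
| guarded | the standard step, with the guard below | $1/2$ |
| exact | any global minimizer of the subproblem | $1/2$ |

The *guarded* solver returns the standard step if its norm is at most $\|g\|^{3/4}$. Otherwise it returns the output of tCG under the weaker criterion $\|r_j\|\le\kappa\|g\|$, which has already been computed. Near a nondegenerate minimizer the standard step is $O(\|g\|)$, so the guard is inactive and the local order of convergence is unchanged.

All four solvers achieve the Cauchy decrease $P\ge\frac12\gamma\min(\Delta,\gamma/L)$. An exact step satisfies $(H+\lambda I)\eta=-g$ for some $\lambda\ge\nu:=\max(0,-\lambda_{\min}(H))$, with $\lambda=0$ unless $\|\eta\|=\Delta$; see [CGT00, Chap. 7]. Consequently, for an exact step,
$$P\ge\tfrac12\lambda\|\eta\|^2,\qquad\|g+H\eta\|=\lambda\|\eta\|\le\gamma+\nu\|\eta\|.\tag{5}$$

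**Lemma 3.1** *For all four solvers and all $k$:*

*(i) $\Delta_k\ge c\gamma_k$ and $P_k\ge c\gamma_k^2$;*

*(ii) if $\rho_k\le\frac34$, then $P_k\le C\|\eta_k\|^3$.*

*Proof.* Let $u_k=\gamma_k/\Delta_k$. By (2), $\gamma_{k+1}\le\gamma_k+C\Delta_k$, so $u_{k+1}\le4(u_k+C)$ always. Suppose that $u_k$ exceeds a large constant. Then the step is on the boundary, $P_k\ge\gamma_k\Delta_k/2$, and $\Delta_k\le L/u_k$ is small. By (1) the radius doubles, so $u_{k+1}\le(u_k+C)/2$. Hence $u_k$ is uniformly bounded, and the Cauchy decrease completes (i).

If $\rho_k\le\frac34$, then (1) and (i) give $P_k\le C\|\eta_k\|^2(P_k^{1/2}+\|\eta_k\|)$. This implies (ii), since $\|\eta_k\|\le\bar\Delta$. ∎

In particular, at most $C\Lambda$ consecutive rejections occur at a point with gradient norm above $\varepsilon$.

**Lemma 3.2** *For all four solvers and $0<\ell\le\|\eta_k\|$, there is $w\in T_{x_k}M$ with*
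$$\|w\|\le\ell,\qquad\|g_k+H_kw\|\le2\sqrt d\,P_k/\ell .$$
*If $\eta_k$ is an output of tCG, then $w$ can be taken to be an inner iterate at which the stopping criterion failed.*

*Proof.* For the exact solver, let $w$ minimize the model over the ball of radius $\ell$, and apply (5) to $w$.

For tCG, consider the polygonal path through $\eta^0,\eta^1,\dots$ to the output. If tCG exits in step 2, end the path instead at the boundary point with $\tau>0$. The model decreases along the path, by at most $P_k$ in total. Write the first point of norm $\ell$ on the path as $\sum_{j\le n}\tau_j\delta_j$. Here $\tau_j>0$ and $\tau_j\langle\delta_j,H\delta_j\rangle\le\|r_j\|^2$. Since $\langle r_j,\delta_j\rangle=-\|r_j\|^2$,
$$P_k\ge\tfrac12\sum_{j\le n}\tau_j\|r_j\|^2 .$$
The residuals $r_0,\dots,r_n$ are nonzero and orthogonal, so $n<d$. Also $\delta_j=-\|r_j\|^2\sum_{i\le j}r_i/\|r_i\|^2$. With $\mu=\min_{j\le n}\|r_j\|$, this gives $\|\delta_j\|\le\sqrt d\,\|r_j\|^2/\mu$. Therefore
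$$\ell\le\sum_{j\le n}\tau_j\|\delta_j\|\le2\sqrt d\,P_k/\mu.$$
Take $w=\eta^j$, where $j\le n$ attains $\mu$. ∎

## 4 Convergence analysis

The next two theorems are quantitative forms of the two global convergence theorems of [ABG04].

**Theorem 4.1 (first small gradient)** *For each of the four solvers, with its exponent $\alpha$,*
$$T(\varepsilon)\le CV(\varepsilon)\,\varepsilon^{-\alpha}\log^6(1/\varepsilon).$$
*In particular, if $f$ is $C^\infty$, then $T(\varepsilon)\le C_\delta\,\varepsilon^{-\alpha-\delta}$ for every $\delta>0$. In the polynomial case, $T(\varepsilon)\le C\varepsilon^{-\alpha}\log^6(1/\varepsilon)$.*

**Theorem 4.2 (whole sequence)** *For the standard solver with any $\theta>0$,*
$$N(\varepsilon)\le CV(\varepsilon)\,\varepsilon^{-2/3}\log^4(1/\varepsilon).$$
*In particular, if $f$ is $C^\infty$, then*
$$\sup_{x_0\in\mathcal L}\ \sum_k\|\operatorname{grad}f(x_k)\|^p<\infty\qquad\text{for every }p>\tfrac23 .$$

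In each theorem, the later claims follow from the first bound and Proposition 2.2. For the series, group the terms by dyadic ranges of $\gamma_k$. The proofs of the first bounds share a counting lemma.

**Lemma 4.3** *Let $\varepsilon\le\ell\le\min(1,\bar\Delta)$ and $k_1<\dots<k_n$. Suppose that for each $i<n$ there are $Q_i\ge\ell^3$ and $w_i\in T_{x_{k_i}}M$ such that*
$$\|w_i\|\le\ell,\qquad\|g_{k_i}+H_{k_i}w_i\|\le CQ_i/\ell,\qquad f(x_{k_i})-f(x_{k_{i+1}})\ge cQ_i .$$
*Then $n\le CV(\varepsilon)\Lambda/\ell$.*

*Proof.* The $Q_i$ lie in $[\varepsilon^3,C]$, so they fall into at most $C\Lambda$ classes of the form $Q/2<Q_i\le Q$. Fix a class and put $\sigma=Q/\ell\ge\ell^2$. We have $\gamma_{k_i}\le C\sigma+L\ell$, and so $\ell(\gamma_{k_i}+\ell)\le C\sigma$. By (1) and (2), the point $y_i=R_{x_{k_i}}w_i$ satisfies
$$\|\operatorname{grad}f(y_i)\|\le C\sigma,\qquad|f(y_i)-f(x_{k_i})|\le C\sigma.$$
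Thus $f(x_{k_i})$ is within $C\sigma$ of $f(Z(C\sigma,C\sigma))$. By (3), the class has at most $CV(\varepsilon)/\ell$ members. ∎

### 4.1 The first small gradient

We prove Theorem 4.1. Only iterations before the first index with $\gamma_k\le\varepsilon$ are considered.

**Fixed solver.** An accepted iteration with $\gamma/2<\gamma_k\le\gamma$ starts in $Z(\gamma,\gamma)$ and decreases $f$ by at least $c\gamma^2$. By (3), there are at most $CV(\varepsilon)/\gamma$ such iterations. Summing over dyadic $\gamma$ and allowing for rejections gives $T(\varepsilon)\le CV(\varepsilon)\Lambda/\varepsilon$.

**Standard and guarded solvers.** We first claim that
$$P_k\ge c\min\big(\varepsilon^{3\alpha},\ \varepsilon^{2\alpha}\|\eta_k\|,\ \|\eta_k\|^{8/3}\big).\tag{6}$$

- For the standard solver with $\theta\ge\frac13$, Lemma 3.1 gives $P_k\ge c\varepsilon^2=c\varepsilon^{3\alpha}$.
- For the standard solver with $\theta<\frac13$, apply Lemma 3.2 with $\ell=\|\eta_k\|$. Since (4) fails at $w$, we get $P_k\ge c\varepsilon^{1+\theta}\|\eta_k\|$.
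- For the guarded solver, the same argument gives $P_k\ge c\varepsilon\|\eta_k\|$ when the weaker criterion is used. Otherwise $\|\eta_k\|\le\gamma_k^{3/4}$, and $P_k\ge c\gamma_k^2\ge c\|\eta_k\|^{8/3}$.

Put $\ell=c_1\varepsilon^\alpha$, with $c_1\le\Delta_0$ a small constant. By (6) and Lemma 3.1(ii), we can choose $c_1$ so that
$$\rho_k\le\tfrac34\ \Rightarrow\ \|\eta_k\|\ge4\ell,\qquad\qquad\|\eta_k\|\ge\ell\ \Rightarrow\ P_k\ge\ell^3 .$$
The first implication shows that $\Delta_k\ge\ell$ throughout. Call a step *long* if $\|\eta_k\|\ge\ell$, and *short* otherwise. Lemmas 3.2 and 4.3, with $Q_i=P_{k_i}$, bound the number of accepted long steps by $CV(\varepsilon)\Lambda/\ell$.

A short step is accepted and interior, so $\|g_k+H_k\eta_k\|\le\kappa\gamma_k$. Since $\ell^2\le c_1^2\varepsilon$, inequality (2) gives $\gamma_{k+1}\le\frac{1+\kappa}2\gamma_k$ for small $c_1$. A string of iterations with no accepted long step therefore contains at most $C\Lambda$ short steps. The radius never increases in such a string, so it also contains at most $C\Lambda$ rejections. Hence $T(\varepsilon)\le CV(\varepsilon)\Lambda^2\varepsilon^{-\alpha}$.

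**Exact solver.** Put $W=\lceil C_1\Lambda^2\rceil$ and $\ell=c_1\varepsilon^{1/2}/W$, with $C_1$ large and $c_1$ small. Define long steps as before. Now $P_k$ can be much smaller than $\ell^3$, and we need the full strength of Proposition 2.2.

Split the accepted long steps into at most $C\Lambda^2$ classes given by $\gamma/2<\gamma_k\le\gamma$ and $Q/2<P_k\le Q$. Since $\ell^2\le\gamma$, Lemma 3.1 gives
$$\gamma\ell\le\gamma^2/\ell\le CQ/\ell.$$
The vector $w$ of Lemma 3.2 then shows that $x_k\in Z(\gamma,CQ/\ell)$. By (3), there are at most $CV(\varepsilon)\Lambda^2/\ell$ accepted long steps in all.

It remains to show that any $W$ consecutive iterations include an accepted long step. Suppose that they do not. Then $\nu_k=\max(0,-\lambda_{\min}(H_k))$ varies by at most $LW\ell\le\varepsilon^{1/2}/2$ over these iterations, and one of two cases holds.

*Case 1: $\nu_k\ge\varepsilon^{1/2}/2$ throughout.* By (5), every step is on the boundary and $P_k\ge\varepsilon^{1/2}\Delta_k^2/4$. By Lemma 3.1(ii), the step is accepted and the radius doubles whenever $\Delta_k<4\ell$. By assumption, the step is rejected whenever $\Delta_k\ge4\ell$. Since $c\varepsilon\le\Delta_k\le\bar\Delta$, the radius enters $[\ell,4\ell)$ within $C\Lambda$ iterations. A long step is then accepted, which is a contradiction.

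*Case 2: $\nu_k\le\varepsilon^{1/2}$ throughout.* By (2) and (5), $\gamma_{k+1}\le(1+1/W)\gamma_k$ at each iteration. Hence at most $C\Lambda$ of the iterations satisfy $\gamma_{k+1}\le\gamma_k/2$. Call these *halving* steps.

Consider an accepted step that is not halving. By (2), $\|g_k+H_k\eta_k\|\ge\gamma_k/4$. By (5), the step is on the boundary, so $\Delta_k<\ell$, and
$$P_k\ge\varepsilon\Delta_k/8>C(4\Delta_k)^3,$$
where $C$ is the constant of Lemma 3.1(ii). So the radius doubles. Moreover, this step cannot directly follow a rejection. The rejected step would have had radius $4\Delta_k$ and predicted decrease at least $P_k$, contrary to Lemma 3.1(ii).

A string with no halving step thus consists of doublings followed by rejections, and has length at most $C\Lambda$. It follows that $W\le C\Lambda^2$, with $C$ independent of $C_1$. This is a contradiction for large $C_1$.

We conclude that $T(\varepsilon)\le CWV(\varepsilon)\Lambda^2/\ell\le CV(\varepsilon)\Lambda^6\varepsilon^{-1/2}$. ∎

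### 4.2 The whole sequence

We prove Theorem 4.2. The gradient norm may now cross the level $\varepsilon$ many times. Put $\ell=\varepsilon^{2/3}$. Call an accepted iteration $k$ *marked* if $\|\eta_k\|\ge\ell/4$, or $\rho_k\le\frac34$, or iteration $k-1$ was rejected. We claim that each marked iteration admits a vector $w$ with
$$\|w\|\le\ell,\qquad\|g_k+H_kw\|\le C(P_k+\ell^3)/\ell.\tag{7}$$

If $\|\eta_k\|\ge\ell/4$, this is Lemma 3.2. Assume that $\|\eta_k\|<\ell/4$. If $\rho_k\le\frac34$, Lemmas 3.2 and 3.1(ii) give a vector $w$ with residual at most $CP_k/\|\eta_k\|\le C\ell^2$. If iteration $k-1$ was rejected, then $\eta_k$ is on the boundary, since otherwise tCG would have returned the same step both times. Hence $\|\eta_{k-1}\|\le4\|\eta_k\|<\ell$. The previous argument then applies to iteration $k-1$, which has the same model. This proves (7).

Cut the run into segments just before each marked iteration. Apart from that iteration, a segment consists of unmarked accepted iterations followed by rejections.

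Consider the unmarked accepted iterations of one segment, starting from the first with $\gamma_k>\varepsilon$. The radius is at least $c\varepsilon$ and does not decrease. Each boundary step doubles it, so there are at most $C\Lambda$ boundary steps. By (2), (4) and $\ell^2=o(\varepsilon)$, each interior step satisfies
$$\gamma_{k+1}\le\tfrac{1+\kappa}2\max(\gamma_k,\varepsilon).$$
A string of interior steps therefore has at most $C\Lambda$ indices with $\gamma_k>\varepsilon$. So each segment has at most $C\Lambda^2$ accepted iterations with $\gamma_k>\varepsilon$.

Suppose that a segment starts at a marked iteration $k$ and contains at least one such iteration. By Lemma 3.1, $f$ decreases over it by at least $c(P_k+\varepsilon^2)=c(P_k+\ell^3)$. By (7) and Lemma 4.3, there are at most $CV(\varepsilon)\Lambda/\ell$ such segments.

Finally, rejections with $\gamma_k>\varepsilon$ occur in strings of length at most $C\Lambda$, each followed by an accepted iteration at the same point. Hence $N(\varepsilon)\le CV(\varepsilon)\Lambda^4/\ell$. ∎

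## 5 Practical examples

The three main applications in [ABG04] belong to the polynomial case. They are $\operatorname{trace}(Q^TAQN)$ on $O_n$, $\operatorname{trace}(U^TAVN)$ on $O_n\times O_p$, and $\operatorname{trace}(A\Pi)$ on the Grassmann manifold of orthogonal projectors $\Pi$ of rank $p$. So do weighted Procrustes problems, and simultaneous diagonalization or triangularization by orthogonal matrices in the least-squares sense.

Fix the matrix sizes and a bound on the data. For each of these problems, any smooth retraction and any starting point, the standard method reaches gradient norm $\varepsilon$ within $C\varepsilon^{-2/3}\log^6(1/\varepsilon)$ iterations. The guarded method needs at most $C\varepsilon^{-1/2}\log^6(1/\varepsilon)$. The constant does not depend on spectral gaps or on the conditioning of the critical points. An iteration uses at most $d$ Hessian-vector products, so the same exponents hold for the number of these products.

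## 6 Worst-case examples

**Theorem 6.1 (sharpness)** *Fix a solver and any admissible values of its parameters and those of Algorithm 1. Assume $d\ge4$ for the standard solver, $d\ge2$ for the guarded and exact solvers, and $d>J$ for the fixed solver. On $\mathbb R^d$ with $R_x\eta=x+\eta$, there are a $C^\infty$ function, a compact level set and a sequence $\varepsilon_j\to0$ such that*
$$T(\varepsilon_j)\ge c\,\varepsilon_j^{-\alpha}/\log^3(1/\varepsilon_j).$$
*The same holds on a sufficiently large flat torus with the exponential retraction.*

The function is fixed, but the starting point depends on $j$. For $\theta\ge\frac13$ and $d\ge4$, it follows that the uniform bound on the series in Theorem 4.2 can fail for every $p<\frac23$.

For each solver we construct polynomials $f_h$, where $h\to0$, with a distinguished variable $t$. On $f_h$ the method takes steps of length $O(h)$ while the gradient stays large, and the orbit can start at any $t\in[0,1]$. In Section 6.4 the $f_h$ are joined into one function. Unused variables are handled by adding their squares to the cost and starting them at zero.

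### 6.1 The fixed and exact solvers

For the fixed solver we use a two-cycle of the kind studied by Forsythe [For68]. Let
$$f_h=-ht+\tfrac12\sum_{i=1}^Jiz_i^2 .$$
Write $g=(-h,u_1,\dots,u_J)$, and suppose that all $u_i\ne0$. The Krylov space of dimension $J$ does not contain the $t$-axis, so $H$ is positive definite on it. The residual $(-h,u^+)$ after $J$ steps is orthogonal to $l_i(H)g$, where $l_i$ is the $i$th Lagrange polynomial for the nodes $1,\dots,J$. Hence
$$u_iu_i^+=-h^2l_i(0)\ne0.$$
Starting from $u_i=h$, the gradient repeats every two iterations. All steps are $O(h)$, interior and accepted, and $\gamma_k>h$.

For the exact solver we use a tilted Rosenbrock valley,
$$f_h=\tfrac12(y-t^2)^2-2h^3t .$$
At a point with $y-t^2=-h^2$, put $\zeta=\eta_y-2t\eta_t$. Up to a constant, the model is
$$\tfrac12(\zeta-h^2)^2+h^2\eta_t^2-2h^3\eta_t.$$
Its unique minimizer is $\eta_t=h$, $\zeta=h^2$. For bounded $t$ and small $h$, this step is interior and has $\rho=\frac43$. The new point again satisfies $y-t^2=-h^2$. Thus $\gamma_k\ge h^2$.

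### 6.2 The guarded solver

Let $A=10/\sqrt3$, $D=\sqrt{7/3}$ and
$$F(X,Y)=3Y^3-Y^2-5Y-AX .$$

At $Y=0$ the gradient is $(-A,-5)$, of norm $5D$, and $F_{YY}=-2$. With radius $nD$, tCG returns the boundary step $n(A/5,1)$ at once. The predicted decrease is $35n/3+n^2$, and the actual decrease is $3n^3$ less. For $n=1$ we get $\rho=\frac{29}{38}>\frac34$. For $n\ge4$, the function increases by more than $2n^3$.

At $Y=1$ the gradient is $(-A,2)$, of norm $4D$, and $F_{YY}=16$. Here $a_0=\frac7{12}>\frac12$. So with radius $2D$, tCG returns the boundary step $(A/2,-1)$ at once, and $\rho=\frac{41}{32}$.

Consequently, the pair $(Y,\Delta)$ follows the cycle
$$(0,D)\to(1,2D)\to(0,4D)\to(0,D),\tag{8}$$
whose last iteration is a rejection. Now set
$$\varphi_h(t,y)=h^3F(t/h,y/h)=3y^3-hy^2-5h^2y-Ah^2t,$$
and suppose that $Dh=4^{-j}\Delta_0$ with $j\ge1$. Started at $y=0$, the method rejects $j$ steps and then follows (8) scaled by $h$, with $\gamma_k>h^2$. The stopping criterion plays no role. For the guarded solver we take $f_h=\varphi_h$.

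### 6.3 The standard solver

We add two variables that keep the gradient large without disturbing (8). Here $\frac12<\alpha\le\frac23$. Put $K=h^{2-1/\alpha}\log(1/h)$, so that
$$K\to0,\qquad h=o(K^2),\qquad(h^2/K)^{1+\theta}=o(h^2).\tag{9}$$
Let
$$f_h=\varphi_h(t,y)+\tfrac12z_1^2+z_2^2+Ky^2(z_1+z_2).$$
In place of $y,z_1,z_2$ we use the coordinates $Y=y/h$ and $u_i=\partial f_h/\partial z_i=iz_i+Ky^2$.

Consider radii $nDh$, where either $Y$ is near $0$ and $n\ge1$, or $Y$ is near $1$ and $n=2$. The neighborhoods are fixed so small that the strict inequalities of Section 6.2 persist. Let $\bar s$ and $\bar B$ be the gradient and Hessian of $F$ at $Y$. Define the planar step $\bar\eta=-nD\bar s/\|\bar s\|$ and the number $\omega=\langle\bar s,\bar s+\bar B\bar\eta\rangle$. The symbol $\asymp$ means equality in absolute value up to fixed positive factors.

**Lemma 6.2** *Suppose that one of $u_1,u_2$ is $\asymp Kh^2$ and the other is $\asymp h^2/K$. Then the following hold uniformly as $h\to0$.*

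*(i) The standard step is $\eta=h(\bar\eta,0,0)+o(nh)$. Its predicted and actual decreases are $h^3$ times those of $\bar\eta$ for $F$, up to $o(n^3h^3)$.*

*(ii) If $n\le2$, the $z$-components of $r^+=g+H\eta$ satisfy*
$$u_1r^+_{z_1}=h^4(-2\omega+o(1)),\qquad u_2r^+_{z_2}=h^4(\omega+o(1)).$$

*Proof.* We have $z_i=O(h^2/K)$. Hence $H=\operatorname{diag}(h\bar B,1,2)+O(Kh)$, and the $(t,y)$-part of $g$ is $h^2\bar s+O(h^3)$. An orthogonal change of basis $I+O(Kh)$ brings $H$ to the form $\operatorname{diag}(B,\lambda_1,\lambda_2)$, with $B=h(\bar B+o(1))$ and $\lambda_i=i+o(1)$.

This change of basis moves a vector of size $O(h^2/K)$ by $O(h^3)=o(Kh^2)$. It therefore preserves the hypotheses and the conclusions, and we work in the new basis. Write $g=(s,u_1,u_2)$, with $s=h^2(\bar s+o(1))$. We call the first block of a vector its *planar part*.

*The first two inner steps.* Let $v$ and $u$ be the large and the small one of $u_1,u_2$, with eigenvalues $\lambda$ and $\mu$. List components in the order $(s,v,u)$. Then $a_0=(1+O(K^2))/\lambda$ and $b_1=O(K^2)$. Both $r_1$ and $-\delta_1$ have the form
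$$\big(s+o(h^2),\ O(Kh^2),\ (1-\mu/\lambda+o(1))u\big).$$
The planar part contributes $O(h^5)=o(K^2h^4)$ to $\langle\delta_1,H\delta_1\rangle$. So this curvature is positive and $\asymp K^2h^4$, and $a_1\asymp K^{-2}$.

It follows that $r_2$ has planar part $s+o(h^2)$ and norm $\asymp h^2/K$, and that $b_2\asymp K^{-2}$. By (9),
$$\|\eta^1\|+\|\eta^2\|=O(h^2/K^2)=o(h),\qquad m(0)-m(\eta^2)=O(h^4/K^2)=o(h^3).$$
Both iterates are thus interior. Their residuals have norm at least $ch^2$, so by (9) neither satisfies (4).

*The third inner step.* The direction $p=\delta_2/b_2=\delta_1-r_2/b_2$ has planar part $-s+o(h^2)$. Return to the original order of components, and let $\{i,i'\}=\{1,2\}$. Any vector $\xi=(\xi_0,\xi_1,\xi_2)$ orthogonal to $g$ and $Hg$ is orthogonal to $(H-\lambda_{i'}I)g$, that is,
$$(\lambda_i-\lambda_{i'})\,u_i\xi_i=\langle\xi_0,(\lambda_{i'}I-B)s\rangle.\tag{10}$$
By conjugacy, (10) applies to $\xi=Hp$. It gives $u_ip_i=O(h^5)$, so $p_i=O(h^3/K)$. Therefore
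$$\langle g,p\rangle=-\|s\|^2+o(h^4),\qquad\langle p,Hp\rangle=\langle s,Bs\rangle+o(h^5).$$
By conjugacy again,
$$m(\eta^2+\tau p)=m(\eta^2)+\tau\langle g,p\rangle+\tfrac12\tau^2\langle p,Hp\rangle .$$

After scaling, this is the planar model along its steepest descent direction, up to vanishing errors in the coefficients. So tCG exits to the boundary during this step, as it does for $F$. When the curvature is negative, the two boundary roots satisfy $\tau_++\tau_-=-2\langle\eta^2,p\rangle/\|p\|^2=o(1/h)$. Hence $\langle g,p\rangle+\frac12(\tau_++\tau_-)\langle p,Hp\rangle<0$, and the positive root is selected.

This gives the asserted step and predicted decrease. In the original coordinates, the error of the model is $3\eta_y^3+K\eta_y^2(\eta_{z_1}+\eta_{z_2})$, which completes (i).

Finally, $r^+=r_2+\tau Hp$ is orthogonal to $g$ and $Hg$, and its planar part is $h^2(\bar s+\bar B\bar\eta+o(1))$. Applying (10) to $r^+$ gives (ii). ∎

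Thus the large and the small component exchange roles at each accepted step. We now find an exactly periodic orbit. Start with radius $Dh$ and
$$y=hY,\qquad u_1=Kh^2U_1,\qquad u_2=h^2/(KU_2),$$
where $(Y,U_1,U_2)$ lies in a small closed ball around
$$q_*=\big(0,\ \tfrac{205}{189},\ -\tfrac1{63}\big).$$
Let $Y'$ and $Y''$ be the successive images of $Y$ under the planar steps of radii $D$ and $2D$. Let $\omega_0$ and $\omega_1$ be the values of $\omega$ for these two steps. All four are smooth functions of $Y$. At $Y=0$,
$$Y'=1,\quad Y''=0,\quad\omega_0=\tfrac{205}3,\quad\omega_1=\tfrac{16}3,\quad\frac{dY'}{dY}=\tfrac{43}{35},\quad\frac{dY''}{dY'}=-\tfrac{43}7 .$$

After a step $\eta$, the new value of $u_i$ is exactly $r^+_{z_i}+K\eta_y^2$. By Lemma 6.2, the first step is accepted, doubles the radius, and yields
$$u_1=\frac{h^2}K\Big(-\frac{2\omega_0}{U_1}+o(1)\Big),\qquad u_2=Kh^2\big(\omega_0U_2+(Y'-Y)^2+o(1)\big).$$
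At $q_*$ the last bracket tends to $-\frac{16}{189}\ne0$, so Lemma 6.2 applies again. The second step is also accepted and doubles the radius.

The two steps define a map $\Phi_h$ in the variables $(Y,U_1,U_2)$. It is continuous, because tCG takes the same branches throughout the ball. It converges uniformly to
$$\Phi(Y,U_1,U_2)=\Big(Y'',\ \ \frac{\omega_1}{\omega_0}U_1+(Y''-Y')^2,\ \ \frac{\omega_0U_2+(Y'-Y)^2}{\omega_1}\Big).$$
Substitution shows that $\Phi(q_*)=q_*$. The matrix $\mathrm D\Phi(q_*)$ is triangular, with diagonal entries $-\frac{1849}{245}$, $\frac{16}{205}$ and $\frac{205}{16}$. So $I-\mathrm D\Phi(q_*)$ is invertible. Choose the ball small and then $h$ small. The map
$$q\mapsto q+(I-\mathrm D\Phi(q_*))^{-1}(\Phi_h(q)-q)$$
then sends the ball into itself, and Brouwer's theorem gives a fixed point of $\Phi_h$.

At this fixed point, Lemma 6.2(i) shows that a trial step with radius $\Delta\ge4Dh$ increases $f_h$ by at least $c\Delta^3$. If $Dh=4^{-j}\Delta_0$, the method started there rejects $j$ steps and then repeats the pattern (8) forever. At every iterate,
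$$\gamma_k\ge ch^2/K=c\,h^{1/\alpha}/\log(1/h).$$

### 6.4 A single smooth function

We complete the proof of Theorem 6.1. Each family above has the form $f_h=f_0+e_h$. Here $f_0$ is independent of $h$, and $e_h$ is a polynomial of degree at most three with coefficients $O(h^c)$.

Put $h_j=4^{-j}\Delta_0/D$. Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-\frac18,\frac18]$ and equal to $1$ on $[-\frac1{16},\frac1{16}]$. The functions $\chi_j(t)=\chi(j^2(t-1/j))$ have disjoint supports. For a large $j_0$, set
$$f=f_0+\sum_{j\ge j_0}\chi_j(t)\,e_{h_j}.$$
Each derivative of $\chi_j$ grows polynomially in $j$, while $e_{h_j}$ decays exponentially. Hence $f$ is $C^\infty$.

Modify $f$ outside the ball of radius $\bar\Delta+3$ so that it tends to $+\infty$ at infinity. For the torus, make it constant outside a larger ball and extend it periodically. Start the orbit constructed for $f_{h_j}$ at $t=1/j$. These starting points lie in one compact level set.

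We must check that the initial rejections of Sections 6.2 and 6.3 persist. A trial step of length $\Delta\le1/(16j^2)$ ends where $f=f_{h_j}$. Consider a longer one. If it ends in the support of some $\chi_i$ with $i\ne j$, then also $\Delta\ge3/(8i^2)$. At the trial point, $|f-f_{h_j}|\le Ch_j^c+Ch_i^c$, where the second term is absent if there is no such $i$. For large $j_0$, this is an arbitrarily small multiple of $\Delta^3$. Since $f_{h_j}$ increases by at least $c\Delta^3$, the step is still rejected.

All other steps have length $O(h_j)$. The method therefore follows the orbit of $f_{h_j}$ for at least $c/(j^2h_j)$ iterations. In all four cases, its gradient norm meanwhile exceeds
$$\varepsilon_j=c\,h_j^{1/\alpha}/\log(1/h_j).$$
Since $j\asymp\log(1/\varepsilon_j)$ and $\alpha\le1$, the theorem follows. ∎

## 7 Conclusion

For a fixed $C^\infty$ function on a compact level set, the trust-region method of [ABG04] with exact Hessians has worst-case exponent at most $\min\{(1+\theta)/2,\,2/3\}$, and this value is attained in every dimension $d\ge4$. Second-order information thus improves the global worst case even when the critical points are arbitrarily degenerate. A guard on the inner iteration gives the exponent $1/2$ of exact subproblem solutions and preserves the local order.

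The sharp exponents for finitely differentiable functions, for the standard solver in dimensions two and three, and for almost every starting point are not determined here.
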